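# Cost efficiency at extreme prices: sharp error bounds in data envelopment analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** DEA; Cost efficiency; Uncertain prices; Extreme point; Logarithmic mean; Hilbert projective metric; Hardness of approximation

## Abstract

When input prices lie in a convex set, the lower bound of cost efficiency (CE) is attained at an extreme point of the set, but the upper bound need not be. This paper determines how far the extreme points can fall short. Consider $m\ge2$ inputs and a compact convex set of positive prices on which each relative price varies by a factor of at most $K>1$. We prove that the upper bound exceeds the best score at an extreme point by a factor of at most
$$\Lambda_m(K)=\frac{K-1}{m(K^{1/m}-1)}<\frac{K-1}{\ln K}.$$
This factor is attained with nonnegative input data and approached with positive data. Up to units and numbering, only one price cone attains it. For price ranges whose endpoints differ by a factor of at most $\kappa$, the sharp factor is $\Lambda_m(\kappa)$. Finally, for fixed rational $\kappa>1$ and an unrestricted number of inputs, $(\kappa-1)/\ln\kappa$ is the best factor within which the best extreme score of the linear DEA model can be approximated in polynomial time, unless P = NP.

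## 1. Introduction

Data envelopment analysis (DEA) assesses a decision making unit (DMU) against a technology built from observed inputs and outputs [3]. When input prices are known, the cost efficiency (CE) of the unit is the least cost of its outputs divided by its actual cost [6]. Often only a set of possible prices is known, and CE is then reported as a range. Kuosmanen and Post [11,12] derived bounds for polyhedral price cones, and Camanho and Dyson [2] studied optimistic and pessimistic scores for price ranges. Mostafaee and Hladík [15] studied the related problem of revenue efficiency with interval data.

Mostafaee and Saljooghi [16] allowed ranges for both quantities and prices. They obtained the upper bound of CE from one linear program and proved that the lower bound is attained at an extreme price vector. Their Theorem 7 asserts the same property for the upper bound, and their Comment 2 extends it to convex price sets. This would let one enumeration of extreme prices deliver both bounds. The assertion is false, however, and Fang and Li [5] gave counterexamples.

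Counterexamples leave a quantitative question: *how much larger can the upper bound be than the best score at an extreme price?* The answer tells us what a score obtained by enumeration still certifies. It also measures the difference between two descriptions of uncertainty, in which a price is either "low or high" or "anywhere between low and high". We know of no earlier treatment of this question.

In this paper we answer it for compact convex sets of positive prices and, separately, for ranges. The bounds do not require a convex technology or any assumption on returns to scale. For convex price sets, the proof rests on a product inequality for positive matrices. This inequality also gives the sharp lower bound on the common mass of several probability vectors in terms of their projective diameter, extending the known bound for two vectors. For ranges, we show that the limiting constant is also the exact threshold for polynomial-time approximation of the best extreme score.

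Section 2 fixes the notation, and Section 3 proves the matrix inequality. Section 4 contains the main results, on convex price sets. Section 5 treats ranges. Section 6 relates the results to earlier work, Section 7 gives an example, and Section 8 concludes.

## 2. Preliminaries

Let $\mathrm{DMU}_o$ be the unit under assessment, with inputs $x_o\in\mathbb R^m_{++}$ and outputs $y_o$. Let $L\subseteq\mathbb R^m_+$ be the set of input vectors that can produce $y_o$. We assume only that $L$ is closed, $x_o\in L$ and $0\notin L$. The *linear DEA model* is the case
$$L=\{x: x\ge X\lambda,\ Y\lambda\ge y_o\text{ for some }\lambda\ge0\},$$
where $X$ and $Y$ are the data matrices. If quantities are also given as ranges, they are first fixed at the endpoints most favorable to $\mathrm{DMU}_o$, as in Theorem 3 of [16].

For a price vector $w>0$, put
$$c(w)=\min_{x\in L}wx,\qquad CE(w)=\frac{c(w)}{wx_o}.$$
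The function $c$ is positive, continuous, concave, nondecreasing and homogeneous of degree one. In particular,
$$c(v)\ge\Big(\min_i\frac{v_i}{w_i}\Big)c(w)\qquad\text{for all }v,w>0. \tag{1}$$

For a compact convex set $W\subset\mathbb R^m_{++}$, we compare
$$CE^U=\max_{w\in W}CE(w)\qquad\text{and}\qquad CE^E=\sup\{CE(v): v\text{ is an extreme point of }W\}.$$
Clearly $CE^E\le CE^U$. For ranges and the linear DEA model, $CE^U$ is the value of Model (15) of [16], and $CE^E$ is the maximum in Model (24) there.

The *spread* of $W$ is
$$\max_{w,w'\in W}\ \max_{i,j}\ \frac{w_i/w_j}{w'_i/w'_j}.$$
It depends neither on the units of the inputs nor on the normalization of prices. Its logarithm is the diameter of $W$ in Hilbert's projective metric [1].

For $K>1$ and an integer $d\ge1$, define
$$\Lambda_d(K)=\frac1d\sum_{k=0}^{d-1}K^{k/d}=\frac{K-1}{d(K^{1/d}-1)},\qquad \Lambda(K)=\frac{K-1}{\ln K}.$$
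As $d$ grows, $\Lambda_d(K)$ increases strictly to $\Lambda(K)$, the logarithmic mean of $1$ and $K$. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. We write $T$ for the square matrix with $T_{ij}=K$ for $i<j$ and $T_{ij}=1$ for $i\ge j$.

In our cost examples, every DMU produces one unit of a single output. Then $c(w)=\min_j wx_j$ under constant returns, variable returns and the Free Disposal Hull (FDH) technology alike. Some inputs in these examples are zero. To obtain positive data, take $0<\delta<1$ and replace each $x_j$ by $(1-\delta)x_j+\delta x_o$. This changes every score according to
$$CE(w)\ \longmapsto\ (1-\delta)CE(w)+\delta. \tag{2}$$

## 3. An inequality for matrices of price ratios

Call a positive $d\times d$ matrix $M$ *$K$-admissible* if
$$M_{ii}=1,\qquad M_{ij}\le M_{il}M_{lj},\qquad M_{ij}M_{ji}\le K\qquad\text{for all }i,j,l.$$
In the application, $M_{ij}$ will be the largest ratio of price $i$ to price $j$. The following theorem is the main tool of the paper.

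**Theorem 1.** *Let $K>1$, let $M$ be $K$-admissible, and let $q\ge0$ satisfy $Mq\ge e$. Then*
$$\prod_{i=1}^d\big(1+(K-1)q_i\big)\ge K. \tag{3}$$
*If $q>0$ and equality holds, then $Mq=e$ and, after renumbering, $M_{ij}=T_{ij}\,g_i/g_j$ for some $g>0$.*

**Comment 1.** The proof eliminates one index at a time. Plain elimination need not preserve the multiplicative triangle inequality. We therefore majorize the reduced matrix by a rescaled entrywise power of $M$, which does satisfy it.

**Proof.** We use induction on $d$, for all $K>1$ at once. If some $q_i\ge1$, then (3) is immediate, and this covers $d=1$. Otherwise put
$$t=q_d\in[0,1),\qquad b=1+(K-1)t=K^\theta,\qquad\theta\in[0,1).$$
For $i<d$, rows $i$ and $d$ of $Mq\ge e$ read
$$\sum_{j<d}M_{ij}q_j\ge1-tM_{id},\qquad \sum_{j<d}M_{dj}q_j\ge1-t.$$
Multiply the first inequality by $1-t$ and the second by $tM_{id}$, and add. This gives
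$$\sum_{j<d}\big[(1-t)M_{ij}+tM_{id}M_{dj}\big]q_j\ge1-t. \tag{4}$$

Let $\tau_{ij}=M_{id}M_{dj}/M_{ij}$. By admissibility,
$$1\le\tau_{ij}\le M_{jd}M_{dj}\le K.$$
The function $z\mapsto\ln(1-t+t\exp z)$ is convex and agrees with $\theta z$ at $z=0$ and at $z=\ln K$. Hence $1-t+t\tau\le\tau^\theta$ for $1\le\tau\le K$. Using also $M_{dj}\le K/M_{jd}$, we obtain
$$(1-t)M_{ij}+tM_{id}M_{dj}\ \le\ M_{ij}^{1-\theta}(M_{id}M_{dj})^\theta\ \le\ bM'_{ij}, \tag{5}$$
where
$$M'_{ij}=M_{ij}^{1-\theta}\Big(\frac{M_{id}}{M_{jd}}\Big)^\theta,\qquad i,j<d.$$
The factors $(M_{id}/M_{jd})^\theta$ cancel in each admissibility condition. So $M'$ is $K'$-admissible, with $K'=K^{1-\theta}=K/b>1$.

Put $q'_j=bq_j/(1-t)$ for $j<d$. By (4) and (5), $M'q'\ge e$. Since $K-b=(K-1)(1-t)$, we have
$$(K'-1)q'_j=(K-1)q_j.$$
The induction hypothesis gives $\prod_{j<d}(1+(K-1)q_j)\ge K/b$. Multiplying by $b$ proves (3).

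Now suppose that $q>0$ and equality holds. We again use induction. For $d=1$ we have $q_1=1$, as required. For $d\ge2$, every $q_i$ is less than $1$, so $0<t<1$ and $0<\theta<1$. Equality also holds for $(M',q',K')$, and therefore $M'q'=e$. Thus (4) and both parts of (5) are equalities for all $i,j<d$.

Equality in (4) gives $Mq=e$. By strict convexity, the first equality in (5) gives $\tau_{ij}\in\{1,K\}$. The second gives $M_{jd}M_{dj}=K$. Any index could have been placed last, so
$$M_{il}M_{lj}/M_{ij}\in\{1,K\}\ \text{ for all }i,j,l,\qquad M_{ij}M_{ji}=K\ \text{ for }i\ne j.$$
Set $g_i=M_{i1}$ and $\widetilde M_{ij}=M_{ij}g_j/g_i$. This matrix is admissible and has entries in $\{1,K\}$. For $i\ne j$, exactly one of $\widetilde M_{ij}$ and $\widetilde M_{ji}$ equals $1$. The relation "$\widetilde M_{ij}=1$" is transitive by the triangle inequality, so it is a linear order. Numbering the indices according to it gives $\widetilde M=T$. □

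## 4. Convex price sets

### 4.1. The error bound

Suppose that a price vector $w$ is a positive combination of other price vectors. The next theorem shows that, on average, these vectors dominate a definite multiple of $w$.

**Theorem 2.** *Let $v^1,\dots,v^N\in\mathbb R^m_{++}$ form a set of spread at most $K$, where $K>1$. Let $w=\sum_k\mu_kv^k$ with all $\mu_k>0$, and put $d=\min\{m,N\}$. Then*
$$\sigma:=\sum_{k=1}^N\mu_k\min_i\frac{v^k_i}{w_i}\ \ge\ \frac1{\Lambda_d(K)}. \tag{6}$$

**Proof.** Put $u^k_i=v^k_i/w_i$ and $M_{ij}=\max_k u^k_i/u^k_j$. The matrix $M$ is $K$-admissible. For each $k$, choose an index $j(k)$ at which $u^k$ is smallest, and set
$$q_j=\sum_{k:\,j(k)=j}\mu_ku^k_j.$$
Then $\sum_jq_j=\sigma$. For every $i$,
$$1=\sum_k\mu_ku^k_i\le\sum_k\mu_kM_{i,j(k)}u^k_{j(k)}=(Mq)_i. \tag{7}$$
The support of $q$ has some size $h\le d$. Apply Theorem 1 to the corresponding principal submatrix, and then use the arithmetic–geometric mean inequality:
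$$K\le\prod_{j:\,q_j>0}\big(1+(K-1)q_j\big)\le\Big(1+\frac{(K-1)\sigma}{h}\Big)^h. \tag{8}$$
Hence $\sigma\ge1/\Lambda_h(K)\ge1/\Lambda_d(K)$. □

The following theorem gives the valid form of the extreme point rule for the upper bound.

**Theorem 3.** *Let $W\subset\mathbb R^m_{++}$ be compact and convex, with spread at most $K$, where $K>1$. Let $d\le m$ be the dimension of its linear span. Then*
$$CE^E\le CE^U\le\Lambda_d(K)\,CE^E<\frac{K-1}{\ln K}\,CE^E.$$

**Proof.** Let $w$ attain $CE^U$. The set $W$ is the convex hull of its extreme points. By Carathéodory's theorem for cones, we can therefore write $w=\sum_{k=1}^N\mu_kv^k$ with $N\le d$, $\mu_k>0$ and each $v^k$ extreme in $W$. By (1),
$$\sigma\,c(w)\le\sum_k\mu_kc(v^k)\le CE^E\sum_k\mu_kv^kx_o=CE^E\,wx_o. \tag{9}$$
Thus $\sigma\,CE^U\le CE^E$, and Theorem 2 completes the proof. □

**Comment 2.** If the $\mu_k$ in Theorem 2 are probabilities, then (1), (6) and concavity give
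$$\frac{c(w)}{\Lambda_d(K)}\le\sum_k\mu_kc(v^k)\le c(w).$$
The left inequality reverses Jensen's inequality for every cost function. It limits what a firm can save by adapting its inputs to fluctuating prices, compared with facing the mean price.

### 4.2. The worst price set

Let $t^1,\dots,t^m$ be the columns of $T$. If $w=\sum_k\alpha_kt^k$, then
$$w_i-w_{i+1}=(K-1)\alpha_{i+1}\quad(i<m),\qquad Kw_m-w_1=(K-1)\alpha_1.$$
These columns are therefore a basis, and they generate the cone
$$C_K=\{w: w_1\ge w_2\ge\dots\ge w_m\ge w_1/K\}.$$
This cone describes an analyst who knows the ranking of the prices and a bound on the ratio of the highest to the lowest. It is the only worst case.

**Theorem 4.** *Let $m\ge2$ and $K>1$.*

*(i) The set $W=\mathrm{conv}\{t^1,\dots,t^m\}$ has spread $K$. There are nonnegative data with $m+1$ DMUs and one output for which $CE^U=1$ and $CE^E=1/\Lambda_m(K)$. With positive data, $CE^U/CE^E$ can be arbitrarily close to $\Lambda_m(K)$.*

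*(ii) If $W$ is as in Theorem 3 and $CE^U=\Lambda_m(K)\,CE^E$, then the cone generated by $W$ is $C_K$, after renumbering the inputs and changing their units.*

**Proof.** (i) For $i<j$, the ratio $w_i/w_j$ ranges over $[1,K]$ on $W$, so the spread is $K$. Put $r=K^{1/m}$ and $w^*_i=r^{m-i}$. Give $\mathrm{DMU}_i$ the input vector $e_i/w^*_i$ for $i=1,\dots,m$, and let $x_o$ be the average of these vectors. All outputs equal $1$. Then
$$CE(w)=\frac{\min_i w_i/w^*_i}{\frac1m\sum_i w_i/w^*_i}. \tag{10}$$
Since $w^*\in C_K$, a multiple of $w^*$ lies in $W$, and $CE^U=1$. For each $k$, the numbers $t^k_i/w^*_i$ are a permutation of $r^{k-m}(1,r,\dots,r^{m-1})$. Hence $CE(t^k)=1/\Lambda_m(K)$. The statement about positive data follows from (2).

(ii) We use the notation of the preceding proofs. By (9), $\sigma\le1/\Lambda_m(K)$. Since $\Lambda_h(K)$ is strictly increasing in $h$, we must have $h=m$ and equality throughout (8). Theorem 1 then gives $Mq=e$ and, after renumbering, $M_{ij}=T_{ij}g_i/g_j$.

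Equality in (7) shows that each $u^k$ is proportional to column $j(k)$ of $M$. Every column occurs, because $q>0$. Now divide coordinate $i$ of every price vector by $w_ig_i$. The cone generated by $W$ then contains all the $t^k$, and so it contains $C_K$.

Conversely, let $w'\in W$ and $i<j$. The ratio of coordinate $i$ to coordinate $j$ is $1$ for $t^1$ and $K$ for $t^j$. The bound on the spread forces $1\le w'_i/w'_j\le K$. Thus $w'\in C_K$. □

### 4.3. Revenue efficiency

One might expect the same constant on the output side, but it is different. Let $P\subset\mathbb R^s_+$ be a compact output set containing $y_o\ne0$. For output prices $w>0$, put $R(w)=\max_{y\in P}wy$ and $RE(w)=wy_o/R(w)$. Define $RE^U$ and $RE^E$ as for cost efficiency.

**Theorem 5.** *Let $s\ge2$ and $K>1$. For a compact convex set of positive output prices with spread at most $K$,*
$$RE^U\le\frac{s\sqrt K}{s-1+\sqrt K}\,RE^E,$$
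*and the constant is best possible.*

**Proof.** Write an optimal $w$ as a positive combination of extreme points $v^k$. Define $u^k$, $M$ and $q$ as in the proof of Theorem 2, but let $j(k)$ be an index at which $u^k$ is largest. Put $\sigma=\sum_jq_j$. Since $R(v^k)\le u^k_{j(k)}R(w)$,
$$wy_o\le RE^E\sum_k\mu_kR(v^k)\le RE^E\,\sigma R(w).$$
It remains to bound $\sigma$. In place of (7) we have $1\ge\sum_jq_j/M_{ji}$. Multiply by $q_i$, sum over $i$, and use $1/M_{ij}+1/M_{ji}\ge2/\sqrt K$:
$$\sigma\ge\sum_iq_i^2+\frac1{\sqrt K}\sum_{i\ne j}q_iq_j\ge\sigma^2\Big(\frac1{\sqrt K}+\frac{1-1/\sqrt K}{s}\Big).$$
This gives the stated bound. For equality, take $P=\{y\ge0:\sum_iy_i\le1\}$, $y_o=e/s$, and the extreme prices $e+(\sqrt K-1)e_k$ for $k=1,\dots,s$. □

As the dimension grows, the revenue constant tends to the geometric mean of $1$ and $K$. The cost constant tends to their logarithmic mean, which is larger.

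## 5. Input prices in the form of ranges

### 5.1. The error bound

Let $W=[w^L,w^U]$, where $0<w^L\le w^U\le\kappa w^L$ and $\kappa>1$. The spread can be $\kappa^2$, so Theorem 3 gives the factor $\Lambda_m(\kappa^2)$. Since each price can be moved separately, rounding at a threshold does better.

**Algorithm**

1. Find $w\in W$ attaining $CE^U$.
2. Put $\ell_i=w^L_i/w_i$, and number the inputs so that $\ell_1\le\dots\le\ell_m$.
3. For $k=1,\dots,m$, let $v^k_i=w^U_i$ for $i<k$ and $v^k_i=w^L_i$ for $i\ge k$.
4. Return a vector $v^k$ with the largest score.

In the linear DEA model, Step 1 is Model (15) of [16]. The algorithm then solves $m+1$ linear programs in all.

**Theorem 6.** *The algorithm returns an extreme point with score at least $CE^U/\Lambda_m(\kappa)$. Consequently,*
$$CE^U\le\Lambda_m(\kappa)\,CE^E.$$
*For $W=[1,\kappa]^m$, equality is attained with nonnegative data and approached with positive data.*

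**Proof.** Let $E=\max_kCE(v^k)$ and $a_i=w^L_ix_{io}$. Define
$$S_k=\kappa\sum_{i<k}a_i+\sum_{i\ge k}a_i,\qquad k=1,\dots,m+1.$$
For $k\le m$, we have $v^kx_o\le S_k$ and $S_{k+1}-S_k=(\kappa-1)a_k$. Also $S_{m+1}=\kappa S_1$.

Since the $\ell_i$ are ordered and at most $1$, we have $v^k\ge\ell_kw$. By (1), $\ell_kc(w)\le c(v^k)\le ES_k$. Therefore
$$wx_o=\sum_{k=1}^m\frac{a_k}{\ell_k}\ \ge\ \frac{c(w)}{E(\kappa-1)}\sum_{k=1}^m\Big(\frac{S_{k+1}}{S_k}-1\Big)\ \ge\ \frac{c(w)}{E\,\Lambda_m(\kappa)}.$$
The last step is the arithmetic–geometric mean inequality for $m$ ratios with product $\kappa$. This proves the bound.

For sharpness, take the data of (10) with $K=\kappa$. Then $w^*\in[1,\kappa]^m$, so $CE^U=1$. At any extreme point $v$, we have $v_i/w^*_i\in\{r^{i-m},r^i\}$. These $m$ numbers are distinct integer powers of $r$, because their exponents differ modulo $m$. Their mean is therefore at least $\Lambda_m(\kappa)$ times their minimum, with equality at $v=e$. Hence $CE^E=1/\Lambda_m(\kappa)$. Positive data follow from (2). □

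### 5.2. Computing the best extreme score

We now show that, when $m$ is unrestricted, no polynomial algorithm has a better constant guarantee unless P = NP. This holds even when the algorithm is compared with $CE^E$ instead of $CE^U$. We use the following result.

**Theorem (Guruswami and Lee [8]).** *Fix integers $Q,k\ge2$ and a number $\varepsilon>0$. For a $Qk$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

*(a) The vertices can be colored with $k$ colors so that every edge has at least $Q-1$ vertices of each color.*

*(b) Every vertex set of measure at least $\varepsilon$ contains an edge.*

Here the measure $\nu$ of a set is its share of the vertices. Our argument applies equally to positive rational vertex weights summing to one.

**Theorem 7.** *Fix a rational $\kappa>1$. Consider the linear DEA model with rational data and price ranges satisfying $w^U\le\kappa w^L$, where $m$ is part of the instance. Then $CE^E$ can be approximated within the factor $\Lambda(\kappa)$ in polynomial time. For every fixed $\rho$ with $1\le\rho<\Lambda(\kappa)$, approximation within the factor $\rho$ is NP-hard. This remains true with one output, positive data and all ranges equal to $[1,\kappa]$.*

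**Proof.** The first statement follows from Theorem 6. For the second, we replace each input of the extremal example by a block of inputs. In case (a) a block can imitate an intermediate price, and in case (b) it cannot.

*Constants.* Choose $d$ with $\Lambda_d(\kappa)>\rho$. For $z\in[1,\kappa]^d$, define the continuous function
$$G(z)=\max_{\pi\in\{1,\kappa\}^d}\frac{\min_b\pi_b/z_b}{\frac1d\sum_b\pi_b/z_b}.$$
By the proof of Theorem 6, $G$ takes the value $1/\Lambda_d(\kappa)$. We can therefore choose integers $k\ge2$ and $0\le h_b\le k$ such that $z_b=1+(\kappa-1)h_b/k$ satisfies $G(z)<1/\rho$. Next choose $Q\ge2$ and $0<\varepsilon<1$ so that
$$\alpha:=1-\frac1Q\ >\ \rho\beta,\qquad\text{where }\beta:=\frac{G(z)}{1-\varepsilon}.$$
These constants depend only on $\kappa$ and $\rho$.

*The instance.* Take a $Qk$-uniform hypergraph, which we may assume has an edge. There is an input $(b,u)$ for each block $b\in\{1,\dots,d\}$ and each vertex $u$. For each block $b$ and each edge $f$, one DMU uses the amount $1/(Qkz_b)$ of every input $(b,u)$ with $u\in f$, and nothing else. $\mathrm{DMU}_o$ uses the amount $\nu(u)/(dz_b)$ of input $(b,u)$. All outputs equal $1$, and all price ranges are $[1,\kappa]$. The instance has polynomial size, and
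$$CE(w)=\min\left\{1,\ \frac{\min_bA_b(w)/z_b}{\frac1d\sum_bB_b(w)/z_b}\right\},$$
where
$$A_b(w)=\min_f\frac1{Qk}\sum_{u\in f}w_{bu},\qquad B_b(w)=\sum_u\nu(u)w_{bu}.$$

*Case (a).* In block $b$, give price $\kappa$ to the $h_b$ color classes of smallest measure, and price $1$ to the others. The chosen classes have total measure at most $h_b/k$, so $B_b\le z_b$. They contain at least $h_b(Q-1)$ vertices of each edge, so
$$A_b\ge1+(\kappa-1)\alpha h_b/k\ge\alpha z_b.$$
Hence $CE^E\ge\alpha$.

*Case (b).* Let $w$ be any extreme point. If the vertices priced $1$ in block $b$ have measure at least $\varepsilon$, put $\pi_b=1$. These vertices contain an edge, so $A_b=1$, while $B_b\ge1$. Otherwise put $\pi_b=\kappa$, and note that $A_b\le\kappa$ and $B_b\ge(1-\varepsilon)\kappa$. In both situations,
$$A_b\le\pi_b,\qquad B_b\ge(1-\varepsilon)\pi_b.$$
Hence $CE^E\le G(z)/(1-\varepsilon)=\beta$.

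Finally, apply (2) with a fixed rational $\delta>0$ so small that $(1-\delta)\alpha+\delta>\rho\,[(1-\delta)\beta+\delta]$. The data are now positive, and an approximation within the factor $\rho$ distinguishes (a) from (b). □

## 6. Comparison with other works

### 6.1. The extreme point method of Mostafaee and Saljooghi [16]

The function $CE(w)$ is a concave function divided by a positive linear one, so it is quasiconcave. This explains why its minimum is attained at an extreme point and why the argument does not transfer to its maximum. Fang and Li [5] showed that the two upper values can differ. Inequality (1) alone bounds their ratio by $K$ for convex sets, and by $\kappa$ for ranges (take $v=w^L$). Theorems 3, 4 and 6 give the exact worst cases.

Section 6.2 of [16] applies enumeration to the price cones of Kuosmanen and Post [11,12], including under the FDH technology. Theorem 3 covers these models whenever the normalized cone contains only positive prices. Without a bound on the spread there is no uniform guarantee, even for two inputs, since $\Lambda_2(K)=(1+\sqrt K)/2$ is unbounded.

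### 6.2. Bounds of Birkhoff and Hopf type

Let $\Pi$ be a positive row-stochastic $m\times N$ matrix whose cross ratios $\Pi_{ik}\Pi_{jl}/(\Pi_{jk}\Pi_{il})$ are at most $K$. The theory of Birkhoff [1] and Hopf [9] shows that any two rows are at total variation distance at most $(\sqrt K-1)/(\sqrt K+1)$; see also [4,7]. Equivalently, any two rows have common mass at least $1/\Lambda_2(K)$.

Our problem requires the mass common to all rows, known as the Doeblin coefficient [13]. Applying Theorem 2 to the columns of $\Pi$, with every $\mu_k=1$, gives
$$\sum_k\min_i\Pi_{ik}\ \ge\ \frac{d(K^{1/d}-1)}{K-1}\ >\ \frac{\ln K}{K-1},\qquad d=\min\{m,N\}.$$
The $d\times d$ matrix with entries proportional to $K^{((i-k)\bmod d)/d}$ attains the first bound. The case $d=2$ is the classical result, and we have not found the cases $d\ge3$ in the literature. The elementary bound is $1/K$, so the sharp bound gains a factor of order $\ln K$ for large $K$, uniformly in the dimension.

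The proof of Theorem 1 combines two familiar devices. Step (4) is the elimination used for Perron complements [14], and step (5) uses log-convexity in the spirit of Kingman [10]. Threshold rounding, used in Section 5.1, is also a standard technique.

## 7. Illustrative example

Consider four DMUs with unit output and input vectors
$$x_A=(3,0,0),\quad x_B=(0,6,0),\quad x_C=(0,0,12),\quad x_o=(1,2,4).$$
Each price lies in $[1,8]$. Table 1 lists the scores of $\mathrm{DMU}_o$ at the eight extreme points and at one other price vector.

**Table 1.** Scores of $\mathrm{DMU}_o$.

| Prices | Least cost | Actual cost | CE |
|---|---|---|---|
| (1, 1, 1) | 3 | 7 | 3/7 |
| (8, 1, 1) | 6 | 14 | 3/7 |
| (8, 8, 1) | 12 | 28 | 3/7 |
| (8, 8, 8) | 24 | 56 | 3/7 |
| (1, 8, 1) | 3 | 21 | 1/7 |
| (8, 1, 8) | 6 | 42 | 1/7 |
| (1, 1, 8) | 3 | 35 | 3/35 |
| (1, 8, 8) | 3 | 49 | 3/49 |
| (4, 2, 1), not extreme | 12 | 12 | 1 |

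The unit is cost efficient at $(4,2,1)$, although no extreme point gives it a score above $3/7$. The ratio $7/3$ equals $\Lambda_3(8)$. The first three rows are the candidates of the algorithm in Section 5.1. They also generate the worst cone $C_8$ of Theorem 4.

For narrow ranges the guarantee is much stronger. The example of Camanho and Dyson [2] has two prices in $[3,4]$, and $\Lambda_2(4/3)\approx1.077$. With those ranges, enumeration recovers more than 92.8% of the upper bound for every data set.

## 8. Conclusions

Extreme prices determine the upper bound of cost efficiency up to an explicit factor. With $m\ge2$ inputs, the sharp factor is $\Lambda_m(K)$ for compact convex sets of positive prices with spread at most $K$, and ranked prices form the only worst cone. For ranges with endpoint ratio at most $\kappa$, the sharp factor is $\Lambda_m(\kappa)$. Multiplying a score obtained by enumeration by the appropriate factor turns it into a valid upper bound.

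For ranges in the linear DEA model, the true upper bound needs only one linear program. The best extreme score is harder to compute: with an unrestricted number of inputs, it is NP-hard to approximate within any fixed factor below the logarithmic mean. The exact worst case for a prescribed list of unequal ratios $w^U_i/w^L_i$ remains a question for further work.
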